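# Finding the lowest false discovery rate at which follow-up findings can be called replicated

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-value is the lowest false discovery rate at which one particular procedure declares a finding replicated. For a given table of primary and follow-up $p$-values, we determine the lowest level at which *any* valid monotone procedure can make $k$ replicability claims. An explicit average gives this level up to an absolute constant, and up to a factor $1+o(1)$ in large tables. The average lies between the $k$th smallest $r$-value and, after a plug-in adjustment, half the mean of the $k$ smallest. A single procedure nearly attains it on all large tables, whereas every procedure loses a factor of nearly two on some small ones.

*When a replicability analysis confirms fewer findings than hoped, either the data are weak or the method is wasteful. We show how to tell these explanations apart from the table of results alone. The answer covers every method under which stronger evidence never yields fewer claims, including methods not yet proposed.*

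We consider a primary study that scans $m$ features, followed by a study that re-examines a few of them. Heller, Bogomolov and Benjamini [1], extending [2], attach an $r$-value to each feature followed up. Claiming replicability for the features with $r$-values at most $q$ controls the false discovery rate (FDR) at level $q$.

The $r$-value is introduced in [1] as the lowest FDR level at which a finding can be called replicated. The minimum is taken within one family of procedures. That family splits the level between the studies in a fixed ratio, uses rectangular rejection regions, and adjusts for every feature followed up. We ask how much lower the level becomes when the minimum is also taken over the procedure.

**Findings versus numbers of findings.** Two precautions make the question meaningful. First, any finding can be appended to $k$ convincing ones at a cost of at most $1/(k+1)$ in FDR [3]. We therefore ask about the number of claims. Second, a procedure that claims everything on one particular table, and nothing elsewhere, has FDR zero for continuous $p$-values. We therefore require that stronger evidence never reduces the number of claims.

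**The lowest level for $k$ claims.** A *table* has one row $(p_{1j},p_{2j})$ for each feature followed up. A table $y$ is *at least as strong as* $x$ if their rows can be matched one-to-one so that each $p$-value in $y$ is at most its counterpart in $x$. A procedure is *monotone* if its number of claims is a function of the table that does not decrease when the table becomes stronger. It may randomize the choice of rows. The procedures of [1, 2] are monotone.

**Definition.** *The lowest level for $k$ claims on the table $x$, denoted $q_k^*$, is the infimum of the FDR levels of the monotone procedures that make at least $k$ claims on $x$.*

The infimum includes procedures built for the very table $x$. We show that even these cannot do much better than $r$-values, and we identify the gains that remain.

## 1 Assessing the lowest level from a table of results

As in [1], let $l_{00}$ be a known lower bound on the fraction $f_{00}$ of features that are null in both studies. At most $M=\lfloor m(1-l_{00})\rfloor$ features then have signal in either study. For a table with $R_1$ rows, write
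$$N(s,t)=\#\{j:p_{1j}\le s,\ p_{2j}\le t\},\qquad F(t)=\#\{j:p_{2j}>t\}.$$

### 1.1 Computation of the local values

1. Estimate the number of follow-up nulls in the table by
$$\hat n_0=\min\Big\{R_1,\ \min_{0\le u<1}\frac{F(u)+1}{1-u}\Big\}.$$
2. Give each set $S$ of rows the cost
$$g(S)=M\max_{j\in S}p_{1j}+\hat n_0\max_{j\in S}p_{2j},\qquad g(\emptyset)=0.$$
3. Start from $S_0=\emptyset$. Until all rows are included, choose $S_i\supsetneq S_{i-1}$ to minimize
$$\lambda_i=\frac{g(S_i)-g(S_{i-1})}{|S_i|-|S_{i-1}|}.$$
It suffices to search the rectangles $\{j:p_{1j}\le s,\ p_{2j}\le t\}$.
4. Give each row $j\in S_i\setminus S_{i-1}$ the *local value* $\ell_j=\min(\lambda_i,1)$. Order the rows by the step at which they enter, and uniformly at random within a step.
5. With $\ell_{(1)}\le\dots\le\ell_{(R_1)}$, set $L_k=\sum_{i\le k}\ell_{(i)}$ and $\bar\ell_k=L_k/k$.

The average $\bar\ell_k$ is our approximation to $q_k^*$. It requires no choice of emphasis between the studies.

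### 1.2 Results

We revisit the genome-wide association study of IgA nephropathy in Table S1 of [1], where $m=444882$, $R_1=61$ and $l_{00}=0.8$. We record the 50 follow-up $p$-values above 0.05 as one, which does not affect $r$-values below 0.1. Then $M=88976$ and $\hat n_0=52.7$.

**Table 1.** Local values, their averages, and the sorted $r$-values published in [1].

| $k$ | Gene | $\ell_{(k)}$ | $\bar\ell_k$ | $r_{(k)}$ |
|---|---|---|---|---|
| 1 | HLA-DQA/B | 0.0031 | 0.0031 | 0.0059 |
| 2 | HLA-DRB1 | 0.0044 | 0.0037 | 0.0074 |
| 3 | DEFAs | 0.0070 | 0.0048 | 0.0090 |
| 4 | MTMR3 | 0.0070 | 0.0054 | 0.0090 |
| 5 | HLA-A | 0.0183 | 0.0080 | 0.0090 |
| 6 | MPDU1 | 0.0287 | 0.0114 | 0.0169 |
| 7 | TNFSF13 | 0.0843 | 0.0218 | 0.0413 |
| 8 | any other | 1 | 0.1441 | 1 |

Appendix E specializes our argument to this table and gives
$$0.013\le q_7^*\le0.022,\qquad 0.097\le q_8^*\le0.145 .$$
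Thus no monotone procedure that treats follow-up $p$-values above 0.05 alike can make an eighth claim at level 0.05. The seven claims of [1] are the most such a procedure can obtain.

## 2 Derivation and properties

Let $I_{00},I_{01},I_{10},I_{11}$ be the sets of features that are null in both studies, only in the primary study, only in the follow-up study, and in neither. A claim outside $I_{11}$ is false. A selection rule is *stable* if a selected feature cannot alter the selected set by changing its primary $p$-value while it remains selected [2].

We say that a procedure *has level $q$* if its FDR is at most $q$ under the following conditions: the $2m$ $p$-values are independent, the null ones satisfy $\Pr(P\le t)\le t$, the selection rule is stable, and $f_{00}\ge l_{00}$. By Theorem 1 of [1], claiming the features with $r$-values at most $q$ has level $q$.

Let $J$ be the number of rows with $p_{2j}=1$. When a procedure treats all follow-up $p$-values above some cut-off alike, they can be recorded as one. Then $J$ counts the features that failed in the follow-up.

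**Theorem 1.** *For every table and every $1\le k\le R_1$:*

1. $q_k^*\le\bar\ell_k$.
2. *If $M\ge10R_1$, then $q_k^*\ge\bar\ell_k/160$.*
3. *If $L_k>0$ and $h=\min\{L_k/\ell_{(k)},\ J,\ M/R_1\}\ge100$, then*
$$q_k^*\ge\Big(1-5\sqrt{\frac{\log h}{h}}\Big)\,\bar\ell_k .$$

The proof is in Appendix A. Since $\ell_{(k)}\le1$, the ratio $q_k^*/\bar\ell_k$ tends to one, uniformly over tables, as $L_k$, $J$ and $M/R_1$ grow.

The upper bound uses neither stability nor independence within the primary study. The lower bounds use only exactly uniform nulls and one selection rule, which takes the $R_1$ smallest primary $p$-values among $M$ fixed candidates.

The lower bounds also have a meaning without monotonicity. Any procedure whose level is below them, even one that reads all $m$ primary $p$-values, can fail to make $k$ claims on a table at least as strong as $x$.

We now compare with the $r$-values at the default emphasis $c_2=1/2$. Put $M_q=m(1-l_{00}+l_{00}q/2)$. By [1, Section 3.1], for positive $p$-values and $0<q<1$, the rows with $r$-values at most $q$ are those counted by
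$$N\Big(\frac{nq}{2M_q},\frac{nq}{2R_1}\Big),\tag{1}$$
where $n$ is the largest integer for which this count is at least $n$.

**Corollary 1.** *For a table of positive $p$-values with sorted $r$-values $r_{(1)}\le\dots\le r_{(R_1)}$, let $\gamma=\max\{R_1/\hat n_0,\ M_{r_{(k)}}/M\}$. Then*
$$\frac1{2\gamma}\cdot\frac{r_{(1)}+\dots+r_{(k)}}{k}\ \le\ \bar\ell_k\ \le\ r_{(k)} .$$

See Appendix B. In large tables, a monotone procedure can therefore improve on $r$-values in only three ways:

- It can adapt the emphasis between the studies, which is worth at most a factor of two.
- It can count the nulls more accurately, which is worth at most $\gamma$. In Table 1, $\gamma=1.16$ for $k\le7$.
- It can let strong findings pay for weak ones, which at best replaces the largest of $k$ $r$-values by their mean.

## 3 Variations

### 3.1 One procedure for all large tables

The procedure behind item 1 of Theorem 1 is built for one table, so $\bar\ell_k$ must not be used as an adjusted $p$-value. A small inflation makes it usable.

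Fix $q\in(0,1)$ and $0<\varepsilon\le0.1$, and let $d=\varepsilon^{-1}\log\{6/(\varepsilon q)\}$. Carry out Steps 2–5 with $\hat n_0$ replaced by
$$\tilde n_0=\min\Big\{R_1,\ \min_{0\le u<1}\frac{F(u)+d}{(1-\varepsilon)(1-u)}\Big\},$$
and call the resulting sums $\tilde L_k$. Claim the first $k$ rows, where $k$ is the largest index satisfying
$$(1+\varepsilon)\tilde L_k+2d\le(1-\varepsilon)qk.\tag{2}$$
If there is no such index, claim nothing.

**Theorem 2.**

1. *This procedure is monotone and has level $q$. Its FDR is at most $q$ even if the selection rule is not stable.*
2. *Let $H\ge\max(100,d/\varepsilon)$ satisfy $5\sqrt{(\log H)/H}\le\varepsilon$. Consider any table with $J\ge H$ and $M\ge HR_1$. If some monotone procedure of level $(1-6\varepsilon)q$ makes $k\ge2H/q$ claims on it, then this procedure makes at least $k$.*

See Appendix C. The comparison holds table by table, and the competitor may be chosen after the table has been seen. The additive term in (2) confines the benefit to long lists of findings. For studies of the size of Table 1, $r$-values remain preferable.

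### 3.2 The factor of two in small tables

When the tolerated number $kq$ of false claims is small, no single procedure approaches the lowest level everywhere.

**Proposition 1.** *Fix $k\le R_1\le M$ and $0<q<1/k$. Suppose that a procedure of level $q$ makes at least $k$ claims on every table with $R_1$ rows and $\bar\ell_k\le q/\phi$. Then*
$$\phi\ge\Big(2-\frac{R_1}M-\frac1{R_1-k+1}\Big)\frac{kq}{-\log(1-kq)} .$$

See Appendix D. The bound tends to two as $kq\to0$, $R_1/M\to0$ and $R_1-k\to\infty$. For the first claim, Corollary 1 shows that $r$-values achieve $\phi=2\gamma$. This gives a minimax reason for the default $c_2=1/2$, which [1] recommends on the basis of simulations.

## 4 Assessing the lowest level in other designs

Theorem 1 also answers the question for a single study with $n$ independent $p$-values. Given a monotone FDR procedure for that problem, apply it to the follow-up column when the table has $n$ rows and all its primary $p$-values are zero, and claim nothing otherwise. The result is a monotone replicability procedure of the same level, for arbitrarily large $M$. Conversely, the procedure of item 1 for such a table is a single-study procedure.

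Hence Theorem 1 holds for a single study, without the conditions on $M$. The local values become the slopes of the greatest convex minorant of $i\mapsto\hat n_0p_{(i)}$, with $p_{(0)}=0$, capped at one. This limits every monotone improvement of the Benjamini–Hochberg procedure [4], including those of [5, 6].

In the single-study case the ingredients of the formula are familiar. The slopes are Grenander estimates of the local FDR [7, 8], and $\hat n_0$ is a minimized Storey estimator [9, 10]. Averaging ordered local FDRs is the oracle rule of [11], used for replicability in [12]. Step 3 is Fujishige's decomposition of a submodular function [13]. Theorem 2 uses simultaneous bounds on the number of false claims, in the manner of [14, 15]. What is new, to our knowledge, is a converse for FDR procedures that holds at each fixed data set.

Earlier optimality results for the FDR concern mixture models [11, 12], asymptotic rejection curves [16], or risk in sparse sequence models [17]. For composite nulls with all features observed in all studies, Liu and Lin [18] prove minimax properties of an estimator of the type I error. The restriction to monotone procedures follows the optimality theory for familywise error [19].

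## 5 Discussion

The description of $r$-values as lowest levels is nearly correct in a much stronger sense than their definition requires. Apart from the three gains in Corollary 1, a large improvement must sometimes make fewer claims on stronger evidence.

Filtering methods can behave in this way, because a weak row that is filtered out reduces the multiplicity for the others. Examples are [20, 21] and the pruning of the follow-up list suggested in the supplement of [1]. If the pruning is regarded as part of the selection rule, Theorem 1 applies to the pruned table.

We have not found the best constant in item 2. It is at most $1-1/e$, since the one-row table $(1/M,0)$ has $\bar\ell_1=1$ and $q_1^*\le1-(1-1/M)^M$. Our lower bounds also apply to procedures that must be valid under dependence. For that smaller class we do not claim that they are attained.

## Appendix A. Proof of Theorem 1

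Denote the given table by $x$. The quantities $N$, $F$, $\hat n_0$, $g$ and $L_k$ refer to $x$ and are not random. We use Lemmas A.1 and A.2, which are stated and proved at the end of this appendix.

**Proof of item 1.** Let $\mathcal E$ be the event that the observed table is at least as strong as $x$. On $\mathcal E$, fix a matching and claim the rows matched to the first $k$ rows of $x$ in the random order of Step 4. Otherwise claim nothing. This procedure is monotone.

By item 2 of Lemma A.1, its expected number of false claims is at most $L_k$ provided that, for each nonempty set $S$ of rows of $x$,
$$E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{features outside }I_{11}\text{ matched to }S\}\big]\le g(S).\tag{3}$$

Let $s$ and $t$ be the largest primary and follow-up $p$-values in $S$. Let $\mathcal N$ be the set of selected features in $I_{00}\cup I_{10}$. A feature counted in (3) either lies in $I_{01}$ and has $P_{1j}\le s$, or lies in $\mathcal N$ and has $P_{2j}\le t$. The first kind contributes at most $Ms$.

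For the second kind, condition on the primary study. The event $\mathcal E$ requires exactly $R_1$ selected features, so the contribution is at most $R_1t$. Next fix $u<1$. Let $W$ count the follow-up $p$-values in $\mathcal N$ above $u$, and let $W_{-j}$ be this count without $j$. On $\mathcal E$ we have $W\le F(u)$. By independence and $\Pr(P_{2j}>u)\ge1-u$, the contribution is at most
$$t\sum_{j\in\mathcal N}\Pr\{W_{-j}\le F(u)\}\le\frac t{1-u}\sum_{j\in\mathcal N}\Pr\{P_{2j}>u,\ W_{-j}\le F(u)\}.$$
The last sum equals $E[W\mathbf 1\{W\le F(u)+1\}]\le F(u)+1$. The contribution is therefore at most $\hat n_0t$, which proves (3). The procedure makes either $0$ or $k$ claims, so its FDR is at most $L_k/k$.

**Reduction of items 2 and 3 to one inequality.** We may assume that $\lambda=\ell_{(k)}>0$. Put $C=k-L_k/\lambda$, so that $0\le C\le k-1$. Choose parameters satisfying
$$0<\beta<1,\quad\kappa>0,\quad0<\rho\le\frac{1-e^{-\kappa}}\kappa,\quad d\ge\frac12,\quad(1-\beta)M\ge\Big(1+\frac1\rho\Big)R_1,\tag{4}$$
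and let $\bar C=\lceil C+2d-1\rceil$. We shall prove that if $\bar C<k$, then
$$q_k^*\ge\beta\rho\,\frac{\lambda(k-\bar C)}k\,\big(1-4e^{-\kappa d}-\delta\big).\tag{5}$$
Here one may take $\delta=2\beta$. If $\beta=1-\varepsilon\ge1/2$, one may instead take $\delta=3e^{-\varepsilon^2J/4}$.

For item 2, take $\beta=0.2$, $\kappa=6$, $\rho=0.16$ and $d=1/2$. These satisfy (4) when $M\ge10R_1$. We have $k-\bar C=\lfloor L_k/\lambda\rfloor\ge L_k/(2\lambda)$, and the last factor in (5) exceeds $0.4$. Thus $q_k^*\ge0.0064\,\bar\ell_k\ge\bar\ell_k/160$.

For item 3, take $\varepsilon=2\sqrt{(\log h)/h}$, $\beta=\rho=1-\varepsilon$, $\kappa=2\varepsilon$ and $d=\varepsilon h/8$. Since $h\ge100$, we have $\varepsilon<1/2$ and $\varepsilon h>42$, so (4) holds. Moreover,
$$\lambda(k-\bar C)\ge L_k-2d\lambda\ge(1-\varepsilon/4)L_k,\qquad 4e^{-\kappa d}+\delta\le7/h\le\varepsilon/4 .$$
Hence $q_k^*/\bar\ell_k\ge(1-\varepsilon)^2(1-\varepsilon/4)^2\ge1-5\varepsilon/2$, as required.

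**Proof of (5).** We construct a random configuration whose table is likely to be at least as strong as $x$. In it, all but at most $\bar C$ features have conditional probability at least $\beta\rho\lambda$ of lying outside $I_{11}$.

*Step 1: envelopes for the table.* By item 1 of Lemma A.1 and the convexity of $n\mapsto L_n$,
$$Ms+\hat n_0t\ge L_{N(s,t)}\ge L_k+\lambda\{N(s,t)-k\}=\lambda\{N(s,t)-C\}.$$
Let $v_1(s)$ and $v_2(t)$ be the smallest nonnegative integers exceeding $Ms/\lambda-d$ and $\hat n_0t/\lambda-d$, respectively. Then $\bar C+v_1(s)+v_2(t)>N(s,t)-1$, so
$$\bar C+v_1(s)+v_2(t)\ge N(s,t)\qquad(0\le s,t\le1).\tag{6}$$

Let $n_2=\min_{0\le t<1}\{F(t)+v_2(t)\}$, attained at $t^*<1$. Taking $t=0$ shows that $n_2\le R_1$. We also have
$$n_2\le\hat n_0/\lambda.\tag{7}$$
This is clear if $\hat n_0=R_1$. Otherwise $F(u)=\hat n_0(1-u)-1$ for some $u<1$, and (7) follows from $v_2(u)\le\hat n_0u/\lambda+1$ and $\lambda\le1$.

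Set $n_c=\min(\bar C,R_1-n_2)$ and $n_1=R_1-n_2-n_c$. If $n_1>0$, then $n_c=\bar C$.

*Step 2: the configuration.* For $0<\nu\le n\le a$ with $\nu<a$, an *$(n,\nu,a)$ sample* consists of $n$ independent $p$-values drawn as follows. With probability $\nu/n$, a $p$-value is null and uniform on $[0,1]$. Otherwise it is non-null and uniform on $[0,\tau]$, where $\tau=(n-\nu)/(a-\nu)$. Its distribution function $G$ satisfies
$$nG(t)=at\quad(t\le\tau),\qquad n\{1-G(t)\}=\nu(1-t)\quad(t\ge\tau).$$
Given its value, a $p$-value is null with probability at least $\nu/a$, and with probability one if $\nu=n$.

Divide $M$ fixed candidates into three independent groups.

- The *core* has $n_c$ features in $I_{11}$, with both $p$-values zero.
- *Group 1* has $n'=M-n_c-n_2$ features. They are non-null in the follow-up study, with $P_{2j}=0$. Their primary $p$-values form an $(n',\ \beta M,\ M/(\rho\lambda))$ sample.
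- *Group 2* has $n_2$ features. They are non-null in the primary study, with $P_{1j}=0$. If $n_2>0$, their follow-up $p$-values form an $(n_2,\ \min(\beta\hat n_0,n_2),\ \hat n_0/(\rho\lambda))$ sample.

These samples are well defined by (4) and (7). Denote their values of $\tau$ by $\tau_1$ and $\tau_2$. The other $m-M$ features lie in $I_{00}$ and have independent uniform $p$-values.

Select the $R_1$ candidates with the smallest primary $p$-values, breaking ties by index. This rule is stable. Almost surely it selects the core, Group 2, and $n_1$ members of Group 1.

Given which hypotheses are null, all conditions of Section 2 hold. A procedure of level $q$ therefore has FDR at most $q$ under this mixture. Given all the $p$-values, each feature outside the core lies outside $I_{11}$ with probability at least $\beta\rho\lambda$.

*Step 3: the matching.* Let $Z_1(s)$ count the selected members of Group 1 with $P_{1j}\le s$. Let $Z_2(t)$ count the members of Group 2 with $P_{2j}\le t$. Define the events
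$$\mathcal E_1:\quad Z_1(s)\ge\min\{v_1(s),n_1\}\ \text{ for all }s,$$
$$\mathcal E_2:\quad\text{for all }t,\ \text{either }Z_2(t)\ge v_2(t),\ \text{or }t\ge t^*\text{ and }Z_2(t)\ge n_2-F(t).$$
We show that on $\mathcal E_1\cap\mathcal E_2$ the observed table is at least as strong as $x$.

Join an observed row to a row of $x$ if it is no larger in both coordinates. A nonempty set of rows of $x$ with maxima $(s,t)$ has at most $N(s,t)$ members. It has at least $\Gamma=n_c+Z_1(s)+Z_2(t)$ neighbours. By Hall's marriage theorem, it suffices to show that $\Gamma\ge N(s,t)$.

Suppose first that $Z_1(s)=n_1$. Both alternatives in $\mathcal E_2$ give $Z_2(t)\ge n_2-F(t)$. For the first alternative this follows from the definition of $n_2$ when $t<1$, and it is trivial when $t=1$. Hence $\Gamma\ge R_1-F(t)\ge N(s,t)$.

Suppose next that $Z_1(s)<n_1$. Then $n_c=\bar C$ and $Z_1(s)\ge v_1(s)$. Under the first alternative, (6) applies directly. Under the second, $Z_2(t)\ge v_2(t^*)+F(t^*)-F(t)$ with $t\ge t^*$, so (6) gives
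$$\Gamma\ge N(s,t^*)+F(t^*)-F(t)\ge N(s,t).$$

*Step 4: the probability of $\mathcal E_1$.* We may assume that $n_1>0$. By item 1 of Lemma A.2, outside an event of probability at most $2e^{-\kappa d}$, more than $Ms/\lambda-d$ members of Group 1 have $P_{1j}\le s$, for every $s\le\tau_1$. This gives the inequality in $\mathcal E_1$ for $s\le\tau_1$.

For $s>\tau_1$, the number of such members exceeds
$$M\tau_1/\lambda-d\ \ge\ \rho(n'-\beta M)-d\ \ge\ R_1-d\ \ge\ n_1-1 .$$
These three inequalities use, in turn, $a\tau\ge n-\nu$, condition (4) with $n'\ge M-R_1$, and $n_1\le R_1-\bar C\le R_1-2d+1$. Thus $Z_1(s)=n_1$, and $\Pr(\mathcal E_1^c)\le2e^{-\kappa d}$.

*Step 5: the probability of $\mathcal E_2$.* If $n_2=0$, then $v_2(t^*)=0$ and $\mathcal E_2$ is certain, so assume that $n_2>0$. As in Step 4, $Z_2(t)\ge v_2(t)$ for all $t\le\tau_2$, outside an event of probability at most $2e^{-\kappa d}$.

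Suppose that $\mathcal E_2$ fails at some $t>\tau_2$. Necessarily $t<1$. Put $W=n_2-Z_2(t)$. If $t\ge t^*$, then $W\ge F(t)+1$. If $t<t^*$, then $v_2(t)\ge1$ and
$$W\ge F(t^*)+1+v_2(t^*)-v_2(t),\qquad v_2(t^*)-v_2(t)\ge\max\{0,\ \hat n_0(t^*-t)-1\}.$$
For every $u<1$ we have $F(u)\ge J$ and $F(u)+1\ge\hat n_0(1-u)$. In both cases, therefore,
$$W\ge\max\{J+1,\ \hat n_0(1-t)-1\}.$$

Let $Z(y)$ be the number of the $n_2$ uniform variables $1-G(P_{2j})$ that are at most $y$. At $y=1-G(t)>0$ we have $Z(y)\ge W$ and $n_2y\le\beta\hat n_0(1-t)$. The failure thus implies that
$$Z(y)\ge\max\{J+1,\ n_2y/\beta-1\}\quad\text{for some }y>0.\tag{8}$$

Averaging the two terms in (8) gives $Z(y)\ge n_2y/(2\beta)$. By item 3 of Lemma A.2, this has probability at most $2\beta$. If $\beta=1-\varepsilon\ge1/2$, averaging with weights $\varepsilon/2$ and $1-\varepsilon/2$ gives
$$Z(y)\ge(1+\varepsilon/2)n_2y+\varepsilon J/2-1.$$
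By item 2 of Lemma A.2, this has probability at most $2e^{1/4}e^{-\varepsilon^2J/4}\le3e^{-\varepsilon^2J/4}$. Hence $\Pr(\mathcal E_2^c)\le2e^{-\kappa d}+\delta$.

*Step 6: the FDR.* Consider a monotone procedure that makes at least $k$ claims on $x$. On $\mathcal E_1\cap\mathcal E_2$ it makes $R\ge k$ claims, of which at most $\bar C$ are in the core. Condition on the $p$-values and on the procedure's randomization. On this event the expected proportion of false claims is at least
$$\beta\rho\lambda\,\frac{R-\bar C}R\ge\beta\rho\lambda\,\frac{k-\bar C}k.$$
Steps 4 and 5 now give (5). ∎

**Lemma A.1.** *Carry out Steps 2–5 of Section 1.1 with any positive weights in place of $M$ and $\hat n_0$, and put $L_0=0$.*

1. *The $\lambda_i$ are nondecreasing, and $g(S)\ge L_{|S|}$ for every set $S$.*
2. *For each $k$ there are sets $A$ and $B$, a number $\theta\in[0,1]$ and an integer $z\ge0$ such that*
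$$k=(1-\theta)|A|+\theta|B|+z,\qquad L_k=(1-\theta)g(A)+\theta g(B)+z.$$
*For every set $D$ of rows, the expected number of its members among the first $k$ is at most $(1-\theta)|D\cap A|+\theta|D\cap B|+z$.*
3. *If $g'$ is another cost of this form on the same rows, and $g'\le\gamma g$ with $\gamma\ge1$, then $L_k'\le\gamma L_k$.*

**Proof of item 1.** The set $S_{i+1}$ was a candidate at step $i$, with a ratio that is a weighted mean of $\lambda_i$ and $\lambda_{i+1}$. Hence $\lambda_i\le\lambda_{i+1}$.

Each maximum in $g$ is submodular, so $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$. Taking $X=S\cap S_i$ and $Y=S_{i-1}$ gives
$$g(S\cap S_i)-g(S\cap S_{i-1})\ge g(X\cup S_{i-1})-g(S_{i-1})\ge\lambda_i\,|X\setminus S_{i-1}|.$$
Summing over $i$ yields $g(S)\ge\sum_{j\in S}\ell_j\ge L_{|S|}$.

**Proof of item 2.** Let $|S_{i-1}|<k\le|S_i|$. If $\lambda_i\le1$, take $A=S_{i-1}$, $B=S_i$, $\theta=(k-|A|)/(|B|-|A|)$ and $z=0$. The first $k$ rows consist of $A$ and a random subset of $B\setminus A$ that contains each row with probability $\theta$. If $\lambda_i>1$, let $A=B$ be the last set whose ratio is at most one, or $\emptyset$ if there is none, and take $\theta=0$ and $z=k-|A|$.

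**Proof of item 3.** The sequence $L'$ is convex with increments at most one. With $A,B,\theta,z$ from item 2 for $g$,
$$L_k'\le(1-\theta)L'_{|A|}+\theta L'_{|B|}+z\le(1-\theta)g'(A)+\theta g'(B)+z\le\gamma L_k.\qquad∎$$

**Lemma A.2.** *Let $Z(y)$, $0\le y\le1$, be the number of $n\ge1$ independent uniform variables that are at most $y$, and let $d$ be real.*

1. *If $\kappa>0$ and $\rho\le(1-e^{-\kappa})/\kappa$, then $\Pr\{Z(y)\le\rho ny-d\text{ for some }y\}\le2e^{-\kappa d}$.*
2. *If $0<\eta\le1$, then $\Pr\{Z(y)\ge(1+\eta)ny+d\text{ for some }y\}\le2e^{-\eta d}$.*
3. *If $\alpha>0$, then $\Pr\{Z(y)\ge ny/\alpha\text{ for some }y>0\}\le\alpha$.*

**Proof.** Item 3 is the theorem of Daniels [22]. For items 1 and 2, first replace $Z$ by a Poisson process $\Pi$ of rate $n$. The processes
$$\exp\{-\kappa\Pi(y)+ny(1-e^{-\kappa})\},\qquad\exp\{\eta\Pi(y)-ny(e^\eta-1)\}$$
are martingales of mean one, and $e^\eta-1\le\eta(1+\eta)$. The maximal inequality bounds the two probabilities by $e^{-\kappa d}$ and $e^{-\eta d}$.

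Given $\Pi(1)=i$, the points are $i$ independent uniform variables. The conditional probability of the first event is nonincreasing in $i$, and that of the second is nondecreasing. Since $n$ is a median of $\Pi(1)$, conditioning on $\Pi(1)=n$ at most doubles either probability. ∎

## Appendix B. Proof of Corollary 1

The upper bound is trivial if $r_{(k)}=1$. Otherwise let $S$ be the set claimed at level $q=r_{(k)}$, so that $|S|\ge k$. Since $M\le M_q$ and $\hat n_0\le R_1$, (1) gives $g(S)\le q|S|$. By Lemma A.1, $\bar\ell_k\le\bar\ell_{|S|}\le q$.

For the lower bound, let row $j$ enter at step $i$, and suppose that $q=2\gamma\ell_j<r_{(k)}$. Then $\ell_j=\lambda_i$, $g(S_i)\le\ell_j|S_i|$ and $M_q\le\gamma M$. Every row of $S_i$ therefore satisfies
$$p_1\le\frac{\ell_j|S_i|}M\le\frac{|S_i|q}{2M_q},\qquad p_2\le\frac{\ell_j|S_i|}{\hat n_0}\le\frac{|S_i|q}{2R_1}.$$
By (1), $r_j\le q$. Thus $\min(r_j,r_{(k)})\le2\gamma\ell_j$ for every row. Sorting gives $r_{(i)}\le2\gamma\ell_{(i)}$ for $i\le k$, and averaging completes the proof. ∎

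## Appendix C. Proof of Theorem 2

**Proof of item 1.** Strengthening the table increases neither $\tilde n_0$ nor the corresponding cost $\tilde g$. By item 3 of Lemma A.1 it does not increase $\tilde L_k$, so the procedure is monotone.

Let $\mathcal N$ be the set of selected follow-up nulls, and let $n_0=|\mathcal N|$. Independent null $p$-values can be coupled to lie above independent uniform variables. Apply Lemma A.2 to the primary $p$-values in $I_{01}$ and, conditionally on the primary study, to the follow-up $p$-values in $\mathcal N$. Outside an event of probability at most $6e^{-\varepsilon d}=\varepsilon q$, the following hold for all $s,t,u$:
$$\#\{j\in I_{01}:P_{1j}\le s\}\le(1+\varepsilon)Ms+d,$$
$$\#\{j\in\mathcal N:P_{2j}\le t\}\le(1+\varepsilon)n_0t+d,$$
$$\#\{j\in\mathcal N:P_{2j}>u\}\ge(1-\varepsilon)n_0(1-u)-d.$$

The last inequality and $n_0\le R_1$ give $n_0\le\tilde n_0$. The first two then show that every set $S$ of rows contains at most $(1+\varepsilon)\tilde g(S)+2d$ features outside $I_{11}$. By item 2 of Lemma A.1, the expected number of false claims over the random order is at most $(1+\varepsilon)\tilde L_k+2d$. By (2), the FDR is at most $(1-\varepsilon)q+\varepsilon q=q$. Stability was not used.

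**Proof of item 2.** Suppose that $\bar\ell_k>(1-5\varepsilon)q$. Then $L_k/\ell_{(k)}\ge L_k\ge qk/2\ge H$, so $h\ge H$. Theorem 1 gives $q_k^*\ge(1-\varepsilon)\bar\ell_k>(1-6\varepsilon)q$, contradicting the existence of the competitor. Hence $\bar\ell_k\le(1-5\varepsilon)q$.

For $u<1$ we have $d\le\varepsilon J\le\varepsilon F(u)$, so $\tilde n_0\le\hat n_0(1+\varepsilon)/(1-\varepsilon)$. By item 3 of Lemma A.1,
$$(1+\varepsilon)\tilde L_k\le\frac{(1+\varepsilon)^2(1-5\varepsilon)}{1-\varepsilon}\,qk\le(1-2\varepsilon)qk .$$
Since also $2d\le2\varepsilon H\le\varepsilon qk$, inequality (2) holds at $k$. ∎

## Appendix D. Proof of Proposition 1

Let $n=R_1-k$. Among $M$ candidates, put $k-1$ in $I_{11}$, $n$ in $I_{10}$ and $M-R_1+1$ in $I_{01}$. Let the non-null $p$-values be zero and the null ones be independent and uniform. Select the $R_1$ candidates with the smallest primary $p$-values.

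Let $U$ be the smallest primary $p$-value in $I_{01}$, and let $V$ be the smallest follow-up $p$-value in $I_{10}$, with $V=\infty$ if $n=0$. The observed table has $\hat n_0\le n+1$, so Lemma A.1 gives $L_k\le\min\{MU,(n+1)V\}$.

Whenever this minimum is at most $kq/\phi$, the procedure makes at least $k$ claims, and at least a fraction $1/k$ of them are false. Therefore
$$kq\ge1-\exp\Big\{-\frac{kq}\phi\Big(\frac{M-R_1}M+\frac n{n+1}\Big)\Big\},$$
which rearranges to the stated bound. ∎

## Appendix E. Bounds for the IgA nephropathy example

The upper bounds are item 1 of Theorem 1. For the lower bounds, note that the recorded table consists of the seven named rows of Table 1, 50 rows with $p_2=1$, and four rows with primary $p$-values
$$(s_1,s_2,s_3,s_4)=(2.67,\ 6.67,\ 6.83,\ 8.96)\times10^{-5}.$$
As in Appendix D, let the non-null $p$-values be zero and the null ones be uniform, and select the best 61 of the 88976 candidates.

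For $k=8$, put 7 candidates in $I_{11}$, 50 in $I_{10}$ and 88919 in $I_{01}$. The observed table is at least as strong as the recorded one if the $i$th smallest primary $p$-value in $I_{01}$ is at most $s_i$ for $i=1,\dots,4$. The four failure probabilities $\Pr\{\mathrm{Bin}(88919,s_i)<i\}$ are below $0.094$, $0.019$, $0.060$ and $0.044$. So with probability above $0.78$ there are at least eight claims, of which at most seven are true. Hence $q_8^*\ge0.78/8>0.097$.

For $k=7$, move one candidate from $I_{11}$ to $I_{01}$. With probability above $0.124$, the smallest primary $p$-value in $I_{01}$ is at most $1.5\times10^{-6}$, and its row can be matched to TNFSF13. Given this, the next four fail to meet $s_1,\dots,s_4$ with probability at most
$$\sum_{i=1}^4\Pr\{\mathrm{Bin}(88919,\ s_i-1.5\times10^{-6})<i\}<0.241.$$
Hence $q_7^*\ge0.124\times0.759/7>0.013$.
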